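# TT-PARALIND WITHOUT FULL-RANK FACTORS: A RANK-$R$ TENSOR HAS AT MOST $2R-2$ NON-UNIQUE LOADING MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the first and last loading matrices of a Canonical Polyadic Decomposition (CPD) have full column rank, each of the other loading matrices is unique and appears in one core of the Tensor Train (TT). We ask how many modes are lost when this hypothesis is dropped. Consider a real or complex tensor of rank $R$, and let $\Delta$ be the total column rank deficiency of its first and last loading matrices. We prove that at most $\Delta$ intermediate modes are lost. In every other intermediate mode, the loading matrix is unique among all rank-$R$ decompositions, and its distinct column directions are obtained by diagonalising the corresponding TT-core. The linear dependencies and the ordering of the modes are arbitrary. In particular, a rank-$R$ tensor of any order has at most $2R-2$ non-unique loading matrices. Both bounds are attained. The proof rests on a sharp bound for non-minimal decompositions without vanishing subsums, which also answers a question of Ballico.

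***Index Terms***— Tensor Train, PARALIND, partial uniqueness, tensor rank

## 1. INTRODUCTION

The CPD [1] writes a tensor as a shortest sum of rank-one terms, and its loading matrices can be interpreted only insofar as they are unique. Kruskal's condition [2] and its higher-order form [3] guarantee uniqueness of the whole decomposition. Both are contained in the condition of Lovitz and Petrov [4], under which Sivan recently obtained a polynomial-time algorithm [5]. In the PARALIND model [6], where the loadings have linearly dependent columns, often only a part of the decomposition is unique. Sufficient conditions for such partial uniqueness are given in [7, 8, 9].

The Tensor Train decomposition (TTD) [10] reduces a high-order CPD with full-rank loadings to a sequence of third-order ones [11]. Zniyed, Miron, Boyer and Brie [12] showed that two full-rank loading matrices suffice. If these are placed at the ends of the train, every intermediate core is a PARALIND model that determines its loading matrix. They left open the case of a single full-rank matrix, for which they expected the ordering of the modes to need care.

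In this work, we ask what remains of their result with no rank hypothesis at all. Let a $Q$-order tensor of rank $R$ have loading matrices $\boldsymbol P_1,\dots,\boldsymbol P_Q$, and put

$$\Delta=(R-\operatorname{rank}\boldsymbol P_1)+(R-\operatorname{rank}\boldsymbol P_Q).\tag{1}$$

We show that each missing unit of rank costs at most one mode. In all but at most $\Delta$ of the modes $2,\dots,Q-1$, the loading matrix is unique and the TT-core yields its distinct column directions (Theorem 4). The bound is attained for every value of the two ranks (Theorem 5). The setting of [12] is $\Delta=0$.

The closest earlier result is the splitting theorem of [4]. It implies that *two given* CPDs differ in at most $2R-2$ loading matrices. However, these modes depend on the pair, and a tensor may have infinitely many CPDs. Uniqueness of a loading matrix requires control of all of them at once. For $R\le3$, the sets of all CPDs were described by Ballico, Bernardi and Santarsiero [13]. For arbitrary $R$, we obtain one partition into blocks that all CPDs respect (Theorem 3). The key step is an inequality for non-minimal decompositions (Theorem 2), which answers Question 1.4 of Ballico [14].

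Our notation is as follows. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $[n]=\{1,\dots,n\}$. Vectors, matrices and tensors are written $\boldsymbol x$, $\boldsymbol X$ and $\mathcal X$. The outer, Khatri–Rao, entrywise and $k$-mode products are $\otimes$, $\odot$, $*$ and $\bullet_k$. The $k$-mode unfolding is $\operatorname{unfold}_k$, and $\mathcal I_{3,n}$ is the $n\times n\times n$ identity tensor. For subspaces $C,C'\subseteq\mathbb F^R$, the space $C*C'$ is spanned by the entrywise products of their elements. The indicator vector of $S\subseteq[R]$ is $\boldsymbol 1_S$. Rank-one tensors are nonzero.

## 2. PARALIND STRUCTURE OF THE TT-CORES

### 2.1. The two decompositions

Let $Q\ge3$, and consider a tensor of size $N_1\times\dots\times N_Q$ written as a sum of rank-one terms,

$$\mathcal X=\sum_{r=1}^R\mathcal X_r,\qquad \mathcal X_r=\boldsymbol p_{1,r}\otimes\dots\otimes\boldsymbol p_{Q,r}.\tag{2}$$

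The loading matrices are $\boldsymbol P_q=[\boldsymbol p_{q,1},\dots,\boldsymbol p_{q,R}]$. For $S\subseteq[R]$, put $\mathcal X_S=\sum_{r\in S}\mathcal X_r$. We call (2) a CPD when $R=\operatorname{rank}\mathcal X$. In that case $\operatorname{rank}\mathcal X_S=|S|$ for every $S$, since otherwise (2) could be shortened. The matrix $\boldsymbol P_q$ is *unique* if all CPDs of $\mathcal X$ have the same $q$-th loading matrix, up to column permutation and scaling.

The modes $2,\dots,Q-1$ are called *intermediate*. For each of them, we choose $\boldsymbol u_q$ with $\boldsymbol u_q^{\mathsf T}\boldsymbol p_{q,r}\ne0$ for all $r$. We then scale the columns so that these numbers equal $1$, and compensate in $\boldsymbol P_1$. Let $C_q\subseteq\mathbb F^R$ denote the row space of $\boldsymbol P_q$. In an intermediate mode, collinear columns are now equal and $C_q$ contains the all-ones vector.

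**Definition 1.** *A TTD of $\mathcal X$ is a representation*

$$[\mathcal X]_{n_1,\dots,n_Q}=\boldsymbol G_1(n_1,:)\,\mathcal G_2(:,n_2,:)\cdots\mathcal G_{Q-1}(:,n_{Q-1},:)\,\boldsymbol G_Q(:,n_Q)$$

*with cores of sizes $N_1\times R_1$, $R_{q-1}\times N_q\times R_q$ and $R_{Q-1}\times N_Q$. As in [12], the matrices $\boldsymbol G_1^{\mathsf T}$, $\boldsymbol G_Q$, $\operatorname{unfold}_1\mathcal G_q$ and $\operatorname{unfold}_3\mathcal G_q$ are required to have full row rank.*

The TT-SVD algorithm computes such a representation [10]. By induction, contracting the first $q$ cores gives an $N_1\cdots N_q\times R_q$ matrix of full column rank, and the same holds from the other end. Hence $R_q$ is the rank of the unfolding of $\mathcal X$ that separates the first $q$ modes from the others.

### 2.2. Cores that display a loading matrix

**Definition 2.** *The core $\mathcal G_q$ displays $\boldsymbol P_q$ if $R_{q-1}=R_q=n$ and*

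$$\mathcal G_q=\mathcal I_{3,n}\bullet_1\boldsymbol U\bullet_2\hat{\boldsymbol P}\bullet_3\boldsymbol V,\tag{3}$$

*where $\boldsymbol U,\boldsymbol V$ are nonsingular and $\hat{\boldsymbol P}$ has the same set of columns as $\boldsymbol P_q$, possibly with other multiplicities.*

This is the form obtained in [12, Theorem 1], except that $n$ may be smaller than $R$. The columns follow from (3) by the classical simultaneous diagonalisation [15]. Indeed, put $\boldsymbol G(\boldsymbol u)=\mathcal G_q\bullet_2\boldsymbol u^{\mathsf T}$, which is nonsingular for generic $\boldsymbol u$. For the unit vectors $\boldsymbol e_i$,

$$\boldsymbol G(\boldsymbol e_i)\boldsymbol G(\boldsymbol u)^{-1}=\boldsymbol U\operatorname{diag}_j\!\big(\hat p_{ij}/\boldsymbol u^{\mathsf T}\hat{\boldsymbol p}_j\big)\boldsymbol U^{-1}.$$

The joint eigenvalues of these matrices are the columns of $\hat{\boldsymbol P}$, up to scaling.

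The next criterion uses the link between invariant subspaces and partitions of the columns, which Gordon and Schulman [16] used to study ranks of Khatri–Rao products.

**Theorem 1 (PARALIND form of a core).** *Let (2) be a CPD and $q$ an intermediate mode. Put $L=C_1*\dots*C_{q-1}$ and $M=C_{q+1}*\dots*C_Q$. If*

$$C_q*L=L\quad\text{and}\quad C_q*M=M,\tag{4}$$

*then $\mathcal G_q$ displays $\boldsymbol P_q$ in every TTD of $\mathcal X$.*

*Proof.* The spaces $L$ and $M$ are the row spaces of $\boldsymbol A=\boldsymbol P_1\odot\dots\odot\boldsymbol P_{q-1}$ and $\boldsymbol D=\boldsymbol P_{q+1}\odot\dots\odot\boldsymbol P_Q$. Denote the columns of these matrices by $\boldsymbol a_r$ and $\boldsymbol d_r$. Let $\tilde{\boldsymbol p}_1,\dots,\tilde{\boldsymbol p}_m$ be the distinct columns of $\boldsymbol P_q$, and let $S_t=\{r:\boldsymbol p_{q,r}=\tilde{\boldsymbol p}_t\}$.

By interpolation, $\boldsymbol 1_{S_t}$ is an entrywise polynomial in the rows of $\boldsymbol P_q$. By (4), multiplication by $\boldsymbol 1_{S_t}$ preserves $L$, and therefore also its annihilator $\ker\boldsymbol A$. Thus the $m$ spaces $\operatorname{span}\{\boldsymbol a_r:r\in S_t\}$ form a direct sum. The same holds for the $\boldsymbol d_r$.

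The matrix $\sum_{r\in S_t}\boldsymbol a_r\boldsymbol d_r^{\mathsf T}$ is nonzero because $\mathcal X_{S_t}\neq0$. Take a rank factorisation $\boldsymbol A_t\boldsymbol D_t^{\mathsf T}$ of it, with $n_t\ge1$ columns. Then $\hat{\boldsymbol A}=[\boldsymbol A_1,\dots,\boldsymbol A_m]$ and $\hat{\boldsymbol D}=[\boldsymbol D_1,\dots,\boldsymbol D_m]$ have full column rank $n=\sum_tn_t$. Let $\hat{\boldsymbol P}$ consist of $n_t$ copies of each $\tilde{\boldsymbol p}_t$. Grouping the modes on each side of $q$ turns $\mathcal X$ into

$$\mathcal I_{3,n}\bullet_1\hat{\boldsymbol A}\bullet_2\hat{\boldsymbol P}\bullet_3\hat{\boldsymbol D}=\mathcal G_q\bullet_1\boldsymbol H\bullet_3\boldsymbol H',$$

where $\boldsymbol H$ and $\boldsymbol H'$ are the contractions of the cores before and after $q$. Both have full column rank.

The 1-mode unfolding of the left side has the same range as $\hat{\boldsymbol A}$, because $\hat{\boldsymbol P}\odot\hat{\boldsymbol D}$ has full column rank. That of the right side has the same range as $\boldsymbol H$, by Definition 1. Hence $\hat{\boldsymbol A}=\boldsymbol H\boldsymbol U$ with $\boldsymbol U$ square and nonsingular, and likewise $\hat{\boldsymbol D}=\boldsymbol H'\boldsymbol V$. Applying left inverses of $\boldsymbol H$ and $\boldsymbol H'$ gives (3). □

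## 3. UNIQUENESS WITHOUT FULL-RANK FACTORS

We rely on two published results. Call a nonempty family of rank-one tensors *minimal vanishing* if it sums to zero and no nonempty proper subfamily does. The splitting theorem [4, Corollary 10] concerns $n\ge2$ rank-one tensors whose $q$-th factors span a space of dimension $d_q$. It states that, if $n\le1+\sum_q(d_q-1)$, they can be divided into two nonempty families whose spans meet only in zero. In a vanishing sum, both families would then sum to zero. Every minimal vanishing family therefore satisfies

$$n\ge2+\sum_{q=1}^Q(d_q-1).\tag{5}$$

The second result is the matroid union theorem [17, Corollary 42.1a]. Given matroids on $[n]$ with rank functions $\rho_1,\dots,\rho_Q$, the largest size of a union $I_1\cup\dots\cup I_Q$, with $I_q$ independent in the $q$-th matroid, is

$$\min_{S\subseteq[n]}\Big(n-|S|+\sum_{q=1}^Q\rho_q(S)\Big).\tag{6}$$

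**Theorem 2 (Cost of extra dimensions).** *Let $W_q\subseteq\mathbb F^{N_q}$ be subspaces and let $\mathcal Z\in W_1\otimes\dots\otimes W_Q$. Suppose that $\mathcal Z$ is the sum of $n\ge1$ rank-one tensors $\mathcal Z_i=\boldsymbol z_{1,i}\otimes\dots\otimes\boldsymbol z_{Q,i}$, no nonempty subfamily of which sums to zero. Put $V_q=W_q+\operatorname{span}\{\boldsymbol z_{q,i}:i\in[n]\}$. Then*

$$n\ge\operatorname{rank}\mathcal Z+\sum_{q=1}^Q\dim(V_q/W_q).\tag{7}$$

*Proof.* Write $e_q=\dim(V_q/W_q)$ and $e=\sum_qe_q$.

*Step 1: $n\ge e+1$.* Choose linear forms $\varphi_q$ on $V_q$ such that $\varphi=\varphi_1\otimes\dots\otimes\varphi_Q$ is nonzero on all $2^n-1$ nonempty subsums. This is possible because each subsum defines a nonzero polynomial in $(\varphi_1,\dots,\varphi_Q)$ and $\mathbb F$ is infinite. Since $\varphi(\mathcal Z)\ne0$, no $\varphi_q$ vanishes identically on $W_q$. Consider the quotient maps

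$$\pi_q:V_q\to V_q/(W_q\cap\ker\varphi_q),\qquad\pi=\pi_1\otimes\dots\otimes\pi_Q.$$

The space $\pi_q(V_q)$ has dimension $e_q+1$, and $\pi_q(W_q)$ is a line. As $\varphi$ factors through $\pi$, no nonempty subsum of the $\pi\mathcal Z_i$ vanishes. In particular, each $\pi\mathcal Z_i$ has rank one. So does $\pi\mathcal Z$, which is a nonzero element of a product of lines.

The family $\pi\mathcal Z_1,\dots,\pi\mathcal Z_n,-\pi\mathcal Z$ is minimal vanishing. Indeed, if a nonempty proper subfamily summed to zero, so would its complement, and one of the two omits the last term. The $q$-th factors of this family span $\pi_q(V_q)$. By (5), $n+1\ge e+2$.

*Step 2: removing $e$ terms.* Let $\rho_q(S)$ be the rank of $\{\boldsymbol z_{q,i}:i\in S\}$ modulo $W_q$. For $S\ne[n]$, the tensor

$$\sum_{i\notin S}\mathcal Z_i=\mathcal Z-\sum_{i\in S}\mathcal Z_i$$

lies in the product of the spaces $W_q'=W_q+\operatorname{span}\{\boldsymbol z_{q,i}:i\in S\}$. Apply Step 1 to the sum on the left and the spaces $W_q'$. The spaces $V_q$ are unchanged, so

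$$n-|S|\ge1+e-\sum_q\rho_q(S).$$

For $S=[n]$, the expression in (6) equals $e$. Its minimum is therefore $e$.

An independent set of the $q$-th matroid has at most $e_q$ elements. Hence there are disjoint sets $I_1,\dots,I_Q$ such that $\{\boldsymbol z_{q,i}:i\in I_q\}$ is a basis of $V_q$ modulo $W_q$. Let $\sigma_q$ project $V_q$ onto $W_q$ along the span of this basis. The map $\sigma_1\otimes\dots\otimes\sigma_Q$ fixes $\mathcal Z$ and annihilates the $e$ terms indexed by $\bigcup_qI_q$. It sends the other terms to tensors of rank at most one. Thus $\operatorname{rank}\mathcal Z\le n-e$. □

The projections in Step 2 are those of the substitution method (see, e.g., [18]). Step 1 ensures that different modes can remove different terms. For $n=\operatorname{rank}\mathcal Z$, inequality (7) is the classical *concision* property [19, Proposition 3.1.3.1]: every CPD of $\mathcal Z$ has its $q$-th factors in $W_q$.

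We now return to (2). For nonempty $S\subseteq[R]$, let $d_q(S)$ be the rank of the columns of $\boldsymbol P_q$ indexed by $S$, and put

$$f(S)=\sum_{q=1}^Q\big(d_q(S)-1\big)-2\big(|S|-1\big).$$

Call $S$ a *cluster* if $f(S)\le f(K)$ for every nonempty $K\subseteq S$. The maximal clusters are the *blocks* of (2).

**Theorem 3 (Block uniqueness).** *Let (2) be any decomposition into rank-one terms. Its blocks $B_1,\dots,B_c$ partition $[R]$ and satisfy*

$$\sum_{q=1}^Q\big(d_q(B_i)-1\big)\le2\big(|B_i|-1\big).\tag{8}$$

*Suppose that $\operatorname{rank}\mathcal X_{B_i}=|B_i|$ for all $i$, as is the case when (2) is a CPD. Then $\operatorname{rank}\mathcal X=R$, and every CPD of $\mathcal X$ is a union of CPDs of $\mathcal X_{B_1},\dots,\mathcal X_{B_c}$.*

*Proof.* The first claim is a standard uncrossing argument. Matrix rank is submodular, so for a cluster $T$ and any set $K$ meeting $T$,

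$$f(K\cup T)\le f(K)+f(T)-f(K\cap T)\le f(K).$$

Let $S,T$ be intersecting clusters and let $K\subseteq S\cup T$ be nonempty, say with $K\cap S\neq\emptyset$. Then $f(K)\ge f(K\cup S)\ge f(S\cup T)$, so $S\cup T$ is a cluster. Singletons are clusters, with $f=0$. Hence the blocks partition $[R]$, and $f(B_i)\le0$, which is (8).

Now let $\mathcal X=\sum_{s=1}^{R'}\mathcal Y_s$ be a CPD, so that $R'\le R$. As in [4], partition the terms $\mathcal X_r$ and $-\mathcal Y_s$ into minimal vanishing families. Each family has index sets $T\subseteq[R]$ and $T'\subseteq[R']$. The set $T$ is nonempty because a CPD has no vanishing subsum.

Consider a family with $|T'|\le|T|$. Choose a nonempty $K\subseteq T$ minimising $f$. Then $K$ is a cluster, so it lies in a block and $\operatorname{rank}\mathcal X_K=|K|$. In the identity

$$\mathcal X_K=\sum_{s\in T'}\mathcal Y_s-\sum_{r\in T\setminus K}\mathcal X_r,$$

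no nonempty subsum of the right side vanishes, by minimality of the family. Theorem 2 with $W_q=\operatorname{span}\{\boldsymbol p_{q,r}:r\in K\}$ gives

$$|T'|+|T\setminus K|\ge|K|+\sum_q\big(d_q(T)-d_q(K)\big).$$

This is equivalent to

$$f(T)-f(K)\le|T'|-|T|.$$

The left side is nonnegative and the right side is nonpositive, so both vanish. Thus $|T'|=|T|$, and $T$ is a cluster.

It follows that no family has $|T'|<|T|$. Since $R'\le R$, all families have $|T'|=|T|$, and $R'=R$. Every $T$ is then a cluster and lies in one block. The families with $T\subseteq B_i$ together contain $|B_i|$ terms $\mathcal Y_s$, whose sum is $\mathcal X_{B_i}$. □

**Theorem 4 (Partial uniqueness of TT-PARALIND for arbitrary loadings).** *Let (2) be a CPD and let $\Delta$ be given by (1). There is a set $E$ of at most $\Delta$ intermediate modes with the following properties.*

1. *For every CPD of $\mathcal X$, with loading matrices $\bar{\boldsymbol P}_q$, there are a single permutation matrix $\boldsymbol\Pi$ and nonsingular diagonal matrices $\boldsymbol\Lambda_q$ such that $\bar{\boldsymbol P}_q=\boldsymbol P_q\boldsymbol\Pi\boldsymbol\Lambda_q$ for all intermediate $q\notin E$.*
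2. *In every TTD of $\mathcal X$, the core $\mathcal G_q$ displays $\boldsymbol P_q$ for all intermediate $q\notin E$.*

*Proof.* Let $B_1,\dots,B_c$ be the blocks, and put $\delta_q=\sum_id_q(B_i)\ge c$. Summing (8) gives $\sum_q(\delta_q-c)\le2(R-c)$. The set $E_0$ of intermediate modes with $\delta_q>c$ therefore satisfies

$$|E_0|\le2R-\delta_1-\delta_Q.\tag{9}$$

Let $J$ be the set of the other intermediate modes. For $q\in J$, the columns of $\boldsymbol P_q$ are constant on each block.

By Theorem 3, any CPD of $\mathcal X$ consists of CPDs of the tensors $\mathcal X_{B_i}$. By concision, for $q\in J$, all terms in a CPD of $\mathcal X_{B_i}$ have their $q$-th factor collinear with the column of $\boldsymbol P_q$ on $B_i$. Any matching of these terms with $B_i$, for each $i$, gives a permutation as in claim 1, valid for all $q\in J$.

For claim 2, consider the spaces

$$L_q=C_1*\prod_{k\in J,\ k\le q}C_k,\qquad M_q=C_Q*\prod_{k\in J,\ k\ge q}C_k,$$

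where the products are entrywise. For $k\in J$, the space $C_k$ contains the all-ones vector, and its elements are constant on each block. Hence

$$C_1=L_1\subseteq L_2\subseteq\dots\subseteq L_{Q-1}\subseteq\bigoplus_{i=1}^c\boldsymbol 1_{B_i}*C_1.$$

The last space has dimension $\delta_1$. Put $E_1=\{q\in J:L_q\ne L_{q-1}\}$ and $E_2=\{q\in J:M_q\ne M_{q+1}\}$. This chain and its counterpart for the $M_q$ give

$$|E_1|\le\delta_1-\operatorname{rank}\boldsymbol P_1,\qquad|E_2|\le\delta_Q-\operatorname{rank}\boldsymbol P_Q.\tag{10}$$

Let $E=E_0\cup E_1\cup E_2$. Adding (9) and (10) yields $|E|\le\Delta$.

For an intermediate $q\notin E$, we have $C_q*L_{q-1}=L_{q-1}$. Multiplying by the spaces $C_k$ with $k\in E_0$ and $k<q$ gives the first equality in (4). The second follows in the same way from $C_q*M_{q+1}=M_{q+1}$. Theorem 1 completes the proof. □

**Corollary 1.** *A tensor of rank $R\ge1$ has at most $2R-2$ non-unique loading matrices. If one loading matrix has full column rank, at most $R-1$ of the others are non-unique.*

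*Proof.* Add a mode of size one at each end. All original modes become intermediate, and $\Delta=2R-2$. For the second claim, place the full-rank mode first and add a mode of size one at the other end. □

The following example is built on a rational normal curve, in the spirit of the examples showing that Kruskal's bound is sharp [20].

**Theorem 5 (Sharpness).** *Let $1\le a,b\le R$ and $\Delta=2R-a-b\ge1$. There is a rank-$R$ tensor of order $Q=\Delta+2$, with $\operatorname{rank}\boldsymbol P_1=a$ and $\operatorname{rank}\boldsymbol P_Q=b$, for which no intermediate loading matrix is unique and none is displayed by its core.*

*Proof.* Put $\boldsymbol v_N(t)=(1,t,\dots,t^{N-1})^{\mathsf T}$ and

$$\mathcal V(t)=\boldsymbol v_a(t)\otimes\boldsymbol v_2(t)^{\otimes\Delta}\otimes\boldsymbol v_b(t).$$

The entries of $\mathcal V(t)$ have degree at most $2R-2$. Take distinct $t_1,\dots,t_{2R}$ and set $w_j=\prod_{k\ne j}(t_j-t_k)^{-1}$. Lagrange interpolation gives $\sum_jw_jt_j^m=0$ for $0\le m\le2R-2$. Hence

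$$\mathcal X:=\sum_{j=1}^Rw_j\mathcal V(t_j)=-\sum_{j=R+1}^{2R}w_j\mathcal V(t_j).\tag{11}$$

The unfolding after mode $q$ is $\boldsymbol A\operatorname{diag}(w_1,\dots,w_R)\boldsymbol D^{\mathsf T}$. Up to repeated rows, $\boldsymbol A$ and $\boldsymbol D$ are Vandermonde matrices with $a+q-1$ and $2R+1-a-q$ rows. One of them has rank $R$, so

$$R_q=R-|q-(R-a+1)|.$$

At $q=R-a+1$ this equals $R$, so both sums in (11) are CPDs. Their end loading matrices have ranks $a$ and $b$, and they share no column direction in any intermediate mode. Finally, $R_{q-1}\ne R_q$ for every intermediate $q$, which excludes (3). □

The cases $(a,b)=(1,1)$ and $(R,1)$ show that both bounds of Corollary 1 are attained.

## 4. DISCUSSION

### 4.1. Comparison with existing conditions

The Lovitz–Petrov condition requires $f(S)>0$ whenever $|S|\ge2$. All blocks are then singletons, and Theorem 3 reduces to their uniqueness theorem. When the condition fails, (5) only shows that a set $T$ arising from the comparison of two CPDs has $f(T)\le0$. Theorem 2 strengthens this to $f(T)\le f(K)$ for every nonempty $K\subseteq T$. Unlike the first property, the second is preserved by unions of intersecting sets.

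The difference can be large. For $n\ge9$, a dimension count gives an $n\times n\times n$ tensor $\mathcal Z$ of rank $k\ge n^2/3\ge3n$. Add $k$ groups of $k$ modes of size two, and extend each term of a CPD of $\mathcal Z$ by $\boldsymbol e_1$ in all new modes. Then add $k$ rank-one terms, the $s$-th having $\boldsymbol e_2$ in group $s$ and $\boldsymbol e_1$ in the other groups. There are $R=2k$ terms.

The set formed by the original terms and one new term has $f\le3n-3-k<0$. Thus each of the $R^2/4$ new modes varies on a set that violates the Lovitz–Petrov inequality. However, deleting a new term from any larger set lowers $f$ by at least $k-2$, so each new term is a block. By Theorem 3, the rank is $R$ and all $R^2/4$ new loading matrices are unique.

### 4.2. Ballico's question

Let $W_q$ be the spans of the factors in a CPD of $\mathcal Z\ne0$, and let $V_q\supseteq W_q$. Ballico [14, Question 1.4] asked for the least length of a decomposition of $\mathcal Z$ into linearly independent rank-one terms whose factors span the spaces $V_q$. He treated the addition of a single mode [14, Proposition 3.1]. The answer in general is

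$$\operatorname{rank}\mathcal Z+\sum_q\dim(V_q/W_q).$$

Theorem 2 gives the lower bound. To attain it, start from a CPD and repeat the following splitting, as in [14]. Choose $\boldsymbol v\in V_q$ outside the current span in mode $q$. Replace one term, with $q$-th factor $\boldsymbol z$, by the two terms with $q$-th factors $\boldsymbol z+\boldsymbol v$ and $-\boldsymbol v$. Each step adds one term and one dimension, and preserves linear independence.

### 4.3. Estimation from the cores

Suppose that $\boldsymbol P_1$ has full column rank, which is the case raised in [12]. In the notation of Theorem 1, we have $L=\mathbb F^R$, $R_q=\dim M$ and $R_{q-1}=\dim(C_q*M)$, with $M\subseteq C_q*M$. So $\mathcal G_q$ displays $\boldsymbol P_q$ exactly when $R_{q-1}=R_q$. For every ordering of the remaining modes, the usable cores are thus recognised from their sizes.

Without a full-rank end, the shape of a core can mislead. The tensor

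$$\boldsymbol e_1^{\otimes5}+\boldsymbol e_1^{\otimes2}\otimes(\boldsymbol e_1+\boldsymbol e_2)\otimes\boldsymbol e_2^{\otimes2}+\boldsymbol e_2^{\otimes5}$$

has rank three, as the unfolding along modes $\{1,4\}$ shows. Its middle core can be taken with slices $\left(\begin{smallmatrix}1&1\\0&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$. This core has the form (3) with $\hat{\boldsymbol P}=\boldsymbol I_2$, and it misses the column $\boldsymbol e_1+\boldsymbol e_2$. Such cores are among the at most $\Delta$ exceptions of Theorem 4.

### 4.4. Perspectives

1. The set $E$ is constructed from one CPD. We do not know how to locate it efficiently from the TT-cores alone when both ends are rank deficient.
2. Our results concern exact decompositions. For estimated tensors, such as the probability mass functions mentioned in [12], a version of Theorem 4 that tolerates noise would be needed.

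## 5. CONCLUSION

The TT-PARALIND model survives the loss of its two full-rank factors in all but a bounded number of modes. A total rank deficiency $\Delta$ at the ends of the train affects at most $\Delta$ intermediate modes. In the others, the loading matrix is unique and its column directions are given by the core. Consequently, a rank-$R$ tensor has at most $2R-2$ non-unique loading matrices, whatever its order, and this bound is sharp.
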